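\documentclass[12pt, draftcls, onecolumn]{IEEEtran}
\usepackage{latexsym,amssymb,amsmath}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cV}{{\cal V}}
\newcommand{\diag}{\mathop{\rm diag}\nolimits}
\newcommand{\stm}[1]{\medskip\noindent{\bf #1} - }
\newcommand{\pf}{\par\noindent{\bf Proof} - }
\newcommand{\eop}{\hfill$\Box$\par}

\title{\LARGE \bf Convexity of the Stabilizability Region Over Multiple TCP-like Erasure Channels: Two Channels Versus More}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

This note concerns the control MARE of \cite{Proofs,GaroneTAC}, in which each of $m$ scalar inputs crosses its own independent erasure channel. The LMI of \cite{Proofs} tests one vector of arrival probabilities $\bar\nu_i$ at a time. Suppose that two such vectors make the MARE converge. Does their average, taken in a suitable scale, do the same? Equivalently, is the choice of the channels a convex problem in disguise? We answer in terms of the odds
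\[
\gamma_i=\bar\nu_i/(1-\bar\nu_i).
\]
\begin{itemize}
\item For two channels the convergence region of every plant is convex in the odds. It is described by an explicit LMI whose only variables are $\gamma_1,\gamma_2$. We also determine all the common scales in which convexity holds.
\item For three channels convexity can fail, and no $C^1$ change of coordinates restores it for all plants.
\item For four channels, a plane section of the region can approximate any staircase, up to a dilation.
\item When $m$ is part of the input, the least stabilizing budget $\sum_i\gamma_i$ is NP-hard to approximate within a factor $2^{(\log m)^{1-\varepsilon}}$, for every fixed $\varepsilon\in(0,1)$.
\end{itemize}
The odds are the signal-to-noise ratios of the channels. They are also transmit powers in a simple interference model: if a packet sent with power $P$ arrives when $P\xi>\xi'$, with $\xi,\xi'$ independent unit exponentials, then its odds equal $P$.

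The threshold for one channel is given in \cite{Elia}. For several channels, the least total capacity $\sum_i\frac12\log(1+\gamma_i)$ is the logarithm of the product of the moduli of the unstable poles \cite{XXQ}. A majorization condition holds when the inputs may be mixed by an encoder \cite{CWQ}. Without mixing, stabilizability is characterized through diagonal scalings in \cite{XXQ,Qi,Su}, and Propositions P1--P3 below are essentially a state-space form of these results. The closest work is \cite{Su}, which parametrizes the region of dropout probabilities for a class of non-minimum phase plants and remarks that it is in general nonconvex. Related regions for additive noise are studied in \cite{V1,V2}. To our knowledge the four results above are new.

Three ingredients are borrowed. Bezout matrices were used in \cite{HS} to obtain LMIs for plane stability regions of polynomials. Decoupling the inputs by widely separated scalings is the device of \cite{XXQ,CWQ}. The hardness proof starts from a problem introduced in \cite{ABMP} and uses the theorem of \cite{DS}. Hardness was known for minimizing the \emph{number} of actuators \cite{Ol}, whereas the objective here is linear.

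Let $A\in\rr^{n\times n}$, $B=[b_1\ \cdots\ b_m]$, $U>0$, $W>0$ and $0<\bar\nu_i<1$. For $I\subseteq\Im=\{1,\dots,m\}$, let $N_I$ be the diagonal indicator matrix of $I$ and let $\eta_I^2=\prod_{i\in I}\bar\nu_i\prod_{i\notin I}(1-\bar\nu_i)$. With $\bar N=\diag(\bar\nu_i)$, the MARE reads
\begin{equation}\label{mare}
S_{k+1}=A^TS_kA+W-A^TS_kB\bar N\Big[\sum_{I}\eta_I^2N_I(U+B^TS_kB)N_I\Big]^{-1}\bar NB^TS_kA .
\end{equation}
Its right-hand side equals $\min_K\phi(K,S_k)$ \cite[Proposition P2]{Proofs}, where
\[
\phi(K,X)=\sum_I\eta_I^2\,(F_IXF_I^T+V_I),\qquad F_I=A^T+KN_IB^T,\qquad V_I=W+KN_IUN_IK^T .
\]
The \emph{stabilizability region} is
\[
\cR=\{\gamma\in(0,\infty)^m:\ S>\phi(K,S)\ \mbox{for some $K$ and some } S>0\}.
\]
For $\gamma\in\cR$, (\ref{mare}) converges from every $S_0\ge0$ \cite[Lemma L4]{Proofs}. Conversely, a limit satisfies $\bar S=\phi(\bar K,\bar S)\ge W$ for some $\bar K$, and then $2\bar S>\phi(\bar K,2\bar S)$. So $\cR$ is exactly the convergence region. It is empty unless $(A,B)$ is stabilizable, which we assume throughout.

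Inequalities between vectors are meant in every component. For a vector $d>0$ we write $D=\diag(d_i)$. We will use a consequence of the Schur complement formula: if $Y'$ is a principal block of $Y>0$ and $b'$ is the corresponding part of $b$, then
\begin{equation}\label{block}
b^TY^{-1}b\ \ge\ b'^TY'^{-1}b'.
\end{equation}

\stm{Proposition (P1)} $\gamma\in\cR$ if and only if there exist $Y>0$ and $d>0$ such that
\begin{equation}\label{p1}
AYA^T<Y+BDB^T,\qquad d_i\,b_i^TY^{-1}b_i<\gamma_i\quad\forall i .
\end{equation}
\pf The terms $V_I$ do not affect feasibility, because $S$ may be multiplied by a large scalar. For every $X$,
\[
\sum_I\eta_I^2N_IXN_I=\bar NX\bar N+\diag\big(\bar\nu_i(1-\bar\nu_i)X_{ii}\big).
\]
With $G=\bar NK^T$, the condition therefore becomes
\[
S>(A+BG)^TS(A+BG)+G^T\diag(b_i^TSb_i/\gamma_i)\,G .
\]
Being strict, it holds if and only if $S>(A+BG)^TS(A+BG)+G^TD^{-1}G$ for some $d>0$ with $d_ib_i^TSb_i<\gamma_i$ for all $i$. The minimum over $G$ of the last right-hand side is $A^T(S^{-1}+BDB^T)^{-1}A$. Setting $Y=S^{-1}$ and taking Schur complements gives (\ref{p1}). \eop

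\medskip
Call a plant \emph{reduced} if it is controllable and all eigenvalues of $A$ have modulus greater than one. For a reduced plant define
\begin{equation}\label{defg}
Y_i=\sum_{k\ge1}A^{-k}b_ib_i^T(A^{-k})^T,\qquad Y(d)=\sum_id_iY_i,\qquad g_i(d)=d_i\,b_i^TY(d)^{-1}b_i .
\end{equation}
Here $Y(d)>0$ is the unique solution of $AYA^T=Y+BDB^T$. The vector $g(d)$ does not depend on the state coordinates, and it depends on $B$ and $d$ only through $BD^{1/2}$.

A general plant can be written as $A=\diag(A_u,A_c,A_s)$, with eigenvalues outside, on and inside the unit circle, and with $B$ partitioned accordingly. We then define $Y(d)$ and $g(d)$ from the reduced plant $(A_u,B_u)$, and set $g=0$ if $A_u$ is absent.

\stm{Proposition (P2)} $\cR=\{\gamma:\ \gamma>g(d)\mbox{ for some }d>0\}$.
\pf Let (\ref{p1}) hold. The leading block of $Y$ satisfies $Y_{uu}\le A_u^{-1}(Y_{uu}+B_uDB_u^T)A_u^{-T}$. Iterating gives $Y_{uu}\le Y(d)$, and (\ref{block}) yields $\gamma>g(d)$.

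Conversely, let $\gamma>g(d)$, and suppose first that $A_s$ is absent. For $\rho>1$ put
\[
Z_\rho=\sum_{k\ge1}\rho^{-2k}A^{-k}BDB^T(A^{-k})^T>0 .
\]
Then $AZ_\rho A^T<\rho^2AZ_\rho A^T=Z_\rho+BDB^T$. As $\rho\downarrow1$, the $uu$ block of $Z_\rho$ tends to $Y(d)$. The $uc$ block stays bounded, since $A_u^{-k}$ decays exponentially and $A_c^{-k}$ grows at most polynomially.

The least eigenvalue of the $cc$ block tends to infinity. Otherwise, monotonicity and compactness would give $x\ne0$ with $\sum_k|B_c^T(A_c^{-k})^Tx|^2<\infty$. Controllability would then force $(A_c^{-k})^Tx\to0$, which is impossible when all eigenvalues have modulus one. Hence $Z_\rho^{-1}\to\diag(Y(d)^{-1},0)$, and $Z_\rho$ satisfies (\ref{p1}) for $\rho$ close to one.

If $A_s$ is present, take $Y=\diag(Z_\rho,\lambda X)$ with $X>A_sXA_s^T$, $X>0$ and $\lambda$ large. \eop

\medskip
From now on the plant may be assumed reduced. By Proposition P2, $\cR$ is open, it is preserved when components are increased, and its closure contains every $g(d)$.

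\stm{Proposition (P3)} For a reduced plant and every $d>0$:
\\ a) $g(d)\notin\cR$;
\\ b) $\det\big(I_m+DB^TY(d)^{-1}B\big)=(\det A)^2$. In particular, $g=(\det A)^2-1$ when $m=1$.
\pf a) Given $d'>0$, let $i$ maximize $d_i'/d_i$ and let $c$ be the maximum. Then $Y(d')\le cY(d)$ and $d_i'=cd_i$, so $g_i(d')\ge g_i(d)$. Thus $g(d)>g(d')$ never holds.
\\ b) The determinant equals $\det(Y(d)+BDB^T)/\det Y(d)=\det(AY(d)A^T)/\det Y(d)$. \eop

\medskip
The first two lemmas deal with $m=2$. Since $g$ is homogeneous of degree zero, we write $g(t)$ for its value at $d=(t,1)$.

\stm{Lemma (L1)} Let $m=2$. There exist $r\le n$, distinct $\mu_1,\dots,\mu_r>0$, and $p_k,q_k\ge0$ with $p_k+q_k>0$, such that
\begin{equation}\label{pf}
g_1(t)=c_1-\sum_{k=1}^r\frac{p_k}{t+\mu_k},\qquad g_2(t)=c_2+\sum_{k=1}^r\frac{q_k}{t+\mu_k}.
\end{equation}
If these formulas are used to extend $g$ to all $t\in\rr\cup\{\infty\}$ other than the poles $-\mu_k$, then no value $g(t)$ belongs to $\cR$.
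\pf Choose coordinates in which $Y_1=\diag(z_k)$ and $Y_2=\diag(1-z_k)$, with $0\le z_k\le1$. Then
\[
g_1(t)=\sum_k\frac{t\,b_{1k}^2}{tz_k+1-z_k},\qquad g_2(t)=\sum_k\frac{b_{2k}^2}{tz_k+1-z_k}.
\]
The range of $Y_i$ is spanned by the vectors $A^{-k}b_i$, $k\ge1$. It is invariant under $A^{-1}$, hence under $A$, and so it contains $b_i$. Thus $b_{1k}=0$ if $z_k=0$, and $b_{2k}=0$ if $z_k=1$. Such indices contribute only constants. Every other index gives a pole at $-(1-z_k)/z_k$ with the signs shown in (\ref{pf}). Merging equal poles and deleting those absent from both functions gives (\ref{pf}).

By Proposition P3.b, with $w(t)=b_1^T(tY_1+Y_2)^{-1}b_2$,
\begin{equation}\label{key}
(1+g_1(t))(1+g_2(t))=(\det A)^2+t\,w(t)^2 .
\end{equation}
Taking $t>0$ shows that every $\gamma\in\cR$ satisfies $(1+\gamma_1)(1+\gamma_2)>(\det A)^2$. But (\ref{key}) is an identity of real rational functions. Its left side is therefore at most $(\det A)^2$ at every $t\le0$ where it is defined, and also in the limit $t\to-\infty$. Hence $g(t)\notin\cR$ for $t\le0$ and for $t=\infty$. The case $0<t<\infty$ is Proposition P3.a. \eop

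\medskip
With the data (\ref{pf}), define a symmetric $r\times r$ matrix $L(\gamma)$, affine in $\gamma$, by
\begin{equation}\label{defL}
L_{kl}=\frac{p_kq_l-p_lq_k}{\mu_l-\mu_k}\quad(k\ne l),\qquad
L_{kk}=q_k(\gamma_1-c_1)+p_k(\gamma_2-c_2)-\sum_{l\ne k}L_{kl}.
\end{equation}

\stm{Lemma (L2)} Let $m=2$, $r\ge1$ and $\gamma\in\rr^2$. The equation
\begin{equation}\label{line}
\gamma=g(t)+\sigma\,(1,1),\qquad t\in\rr\cup\{\infty\},\quad\sigma\in\rr,
\end{equation}
has exactly $r$ solutions $(t_j,\sigma_j)$. Moreover, $L(\gamma)>0$ if and only if all $\sigma_j>0$.
\pf Equation (\ref{line}) amounts to $f(t)=\gamma_1-\gamma_2$, where
\[
f(t)=g_1(t)-g_2(t)=c_1-c_2-\sum_k\frac{p_k+q_k}{t+\mu_k}.
\]
The poles cut the circle $\rr\cup\{\infty\}$ into $r$ arcs. On each of them $f$ increases strictly from $-\infty$ to $+\infty$, so each arc contains one solution.

Let $v_k(t)=1/(t+\mu_k)$ and $v_k(\infty)=1$. For finite $t$ we have $v_k-v_l=(\mu_l-\mu_k)v_kv_l$, and therefore
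\begin{eqnarray*}
(L(\gamma)v)_k&=&v_k\Big[q_k(\gamma_1-c_1)+p_k(\gamma_2-c_2)-\sum_l(p_kq_l-p_lq_k)v_l\Big]\\
&=&v_k\big[q_k(\gamma_1-g_1(t))+p_k(\gamma_2-g_2(t))\big].
\end{eqnarray*}
The last expression is also valid at $t=\infty$, directly from (\ref{defL}). With $\Delta=\diag(p_k+q_k)>0$ we obtain
\[
L(\gamma)\,v(t_j)=\sigma_j\,\Delta\,v(t_j),\qquad j=1,\dots,r.
\]
The vectors $v(t_j)$ form a basis. Indeed, suppose that $\xi$ is orthogonal to all of them. The numerator of $\sum_k\xi_k/(t+\mu_k)$ then has $r$ roots and degree below $r$, or, if some $t_j=\infty$, it has $r-1$ roots and degree below $r-1$. In both cases it vanishes, and $\xi=0$. So the $\sigma_j$ are all the eigenvalues of $\Delta^{-1/2}L(\gamma)\Delta^{-1/2}$. \eop

\medskip
The remaining lemmas serve to construct plants with more channels.

\stm{Lemma (L3)} Let $A=\diag(a_k)$, with distinct real entries and $|a_k|>1$. Let $w_1,w_2,\dots$ be pairwise orthogonal nonzero row vectors in $\rr^m$. Suppose that $B$ and $d$ depend on a parameter $M$ and that, as $M\to\infty$, a scalar multiple of the $k$-th row of $BD^{1/2}$ tends to $w_{\alpha(k)}$. Then $(A,B)$ is reduced for large $M$, and
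\[
g_i(d)\ \longrightarrow\ \sum_\alpha(\pi_\alpha-1)\frac{w_{\alpha i}^2}{|w_\alpha|^2},\qquad\mbox{where }\ \pi_\alpha=\prod_{k:\,\alpha(k)=\alpha}a_k^2 .
\]
\pf Rescaling the rows is a change of coordinates which leaves $A$ unchanged, so we may assume that the rows themselves converge. The entry $Y(d)_{kl}$ is the scalar product of rows $k$ and $l$, divided by $a_ka_l-1$. Hence $Y(d)$ tends to a block diagonal matrix with blocks $|w_\alpha|^2C_\alpha$. Here $C_\alpha$ is the Gramian (\ref{defg}) of the single-input plant with poles $\{a_k:\alpha(k)=\alpha\}$ and input vector ${\bf 1}$. That plant is reduced. Thus $C_\alpha>0$, and ${\bf 1}^TC_\alpha^{-1}{\bf 1}=\pi_\alpha-1$ by Proposition P3.b. Passing to the limit in (\ref{defg}) gives the claim. \eop

\stm{Lemma (L4)} Let $(A^e,B^e)$, $e=1,\dots,q$, be reduced plants with a common set of channels $u$, and with maps $g^e$. Let $p\ge q$ be a power of two, and let $(h_{ej})$ consist of $q$ rows of the $p\times p$ Sylvester--Hadamard matrix. Consider the plant with $A=\diag(A^e)$ and with channels $(u,j)$, $j=1,\dots,p$, whose input columns have $e$-th block $h_{ej}b_u^e$. This plant is reduced. With $\hat d_u=\sum_jd_{uj}$, it satisfies:
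\\ a) $\sum_jg_{uj}(d)\ge g_u^e(\hat d)$ for all $d$, $u$ and $e$;
\\ b) $\sum_jg_{uj}(d)=\sum_eg_u^e(\hat d)$ for all $u$, if the $d_{uj}$ do not depend on $j$.
\pf The $(e,e')$ block of $BDB^T$ is $\sum_u\big(\sum_jd_{uj}h_{ej}h_{e'j}\big)b_u^e(b_u^{e'})^T$. Since $h_{ej}^2=1$, the diagonal blocks of $Y(d)$ are the matrices $Y^e(\hat d)$. If the $d_{uj}$ do not depend on $j$, the other blocks vanish by orthogonality of the rows. This proves controllability and b). Part a) follows from (\ref{block}). \eop

\stm{Lemma (L5)} Let $a\ge2$, let $u$ be a channel, and let $\cV$ be a nonempty set of other channels. The \emph{switch} $(a,u,\cV)$ is the reduced plant
\[
A=\begin{bmatrix}0&a^2\\1&0\end{bmatrix},\qquad b_u=\begin{bmatrix}a^2+1\\0\end{bmatrix},\qquad b_v=\begin{bmatrix}a^2\\a\end{bmatrix}\quad(v\in\cV),
\]
whose remaining columns are zero. With $d_\cV=\sum_{v\in\cV}d_v$:
\\ a) $\sum_ig_i(d)\le a^4$ for all $d$;
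\\ b) $\sum_ig_i(d)\le3a^2$ if $d_u\le d_\cV$;
\\ c) $g_u(d)\ge a^4/2$ if $d_u\ge a^2d_\cV$.
\pf We have $AA^T=\diag(a^4,1)$ and $Ab_v=ab_v$. If $P$ is the orthogonal projection onto $b_v$, it follows that
\[
Y(d)=\frac{a^2+1}{a^2-1}\,\big(d_uI_2+a^2d_\cV P\big).
\]
Put $\theta=d_u/(d_u+a^2d_\cV)$. Since $P_{11}=a^2/(a^2+1)$, we find
\[
g_u=(a^2-1)(1+a^2\theta),\qquad\sum_{v\in\cV}g_v=(a^2-1)(1-\theta).
\]
The three claims follow from $\theta\le1$, $\theta\le1/(1+a^2)$ and $\theta\ge1/2$, respectively. \eop

\stm{Theorem (LMI)} Let $m=2$. With the notation (\ref{pf}) and (\ref{defL}), the MARE converges at the odds $\gamma$ if and only if
\begin{equation}\label{lmi}
\gamma_1>g_1(0),\qquad\gamma_2>g_2(\infty),\qquad L(\gamma)>0,
\end{equation}
the last condition being void when $r=0$. In particular, $\cR$ is convex for every plant with two channels.
\pf If $r=0$, then $g$ is constant and the statement is Proposition P2. Let $r\ge1$.

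Suppose that $\gamma\in\cR$. On $[0,\infty]$ the function $g_1$ is nondecreasing and $g_2$ is nonincreasing, so Proposition P2 gives the two scalar inequalities. If a solution of (\ref{line}) had $\sigma_j\le0$, then $g(t_j)\ge\gamma$ would belong to $\cR$, contrary to Lemma L1. Thus $L(\gamma)>0$ by Lemma L2.

Suppose that (\ref{lmi}) holds, and let $f=g_1-g_2$. There are three cases.
\begin{itemize}
\item If $\gamma_1-\gamma_2<f(0)$, then $\gamma_2-g_2(0)>\gamma_1-g_1(0)>0$.
\item If $\gamma_1-\gamma_2>f(\infty)$, then $\gamma_1-g_1(\infty)>\gamma_2-g_2(\infty)>0$.
\item Otherwise (\ref{line}) has a solution with $t_j\in[0,\infty]$, and $\sigma_j>0$ by Lemma L2.
\end{itemize}
In each case $\gamma>g(t)$ for some $t\in[0,\infty]$. By continuity $t$ can be taken in $(0,\infty)$, and so $\gamma\in\cR$. \eop

\medskip
For two channels, minimizing a linear cost of the odds is thus one semidefinite program in two variables. As an example, $A=\diag(2,-2)$, $b_1=(1,1)^T$ and $b_2=(1,-1)^T$ give $g_1=15t/(t+4)$, $g_2=15/(4t+1)$ and
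\[
L(\gamma)=\begin{bmatrix}60(1+\gamma_2)&-60\\-60&\frac{15}{4}(1+\gamma_1)\end{bmatrix}.
\]
The region is the part of the positive quadrant where $(1+\gamma_1)(1+\gamma_2)>16$.

\stm{Corollary (Scales)} Let $\psi$ be an increasing homeomorphism of an open interval onto $(0,\infty)$. The set $\{x:(\psi(x_1),\psi(x_2))\in\cR\}$ is convex for every plant with two channels if and only if $\psi$ is concave.
\pf Concavity suffices because $\cR$ is convex and is preserved when components are increased. Conversely, for $c>0$ the scalar plant $A=\sqrt{1+c}$, $B=[1\ \ 1]$ has the region $\gamma_1+\gamma_2>c$. Averaging the points $(x,y)$ and $(y,x)$, with $c\uparrow\psi(x)+\psi(y)$, gives $2\psi(\frac{x+y}2)\ge\psi(x)+\psi(y)$. \eop

\medskip
So convexity in the odds implies convexity in every other common scale in which it always holds. The arrival probabilities, with $\psi(x)=x/(1-x)$, and the capacities, with $\psi(x)=e^{2x}-1$, are not such scales.

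\stm{Theorem (Three Channels)}
\\ 1) $\cR$ is convex for all plants with $n$ states and $m$ channels if and only if $m\le2$ or $n=1$.
\\ 2) For every $C^1$ diffeomorphism $\Phi$ of $(0,\infty)^3$ onto an open subset of $\rr^3$, there is a plant with four states and three channels for which $\Phi(\cR)$ is not convex.
\pf 1) For $m=1$ the region is a half-line, and $m=2$ was treated above. For $n=1$ it is either the whole positive orthant or, by (\ref{defg}), the part of it where $\sum_{i:\,b_i\ne0}\gamma_i>A^2-1$. Now take
\[
A=\begin{bmatrix}2&0\\0&-2\end{bmatrix},\qquad B=\begin{bmatrix}1&0&1\\0&1&1\end{bmatrix}.
\]
Lemma L3, with $d=(M^{\pm2},M^{\mp2},1)$, shows that $(3,0,3)$ and $(0,3,3)$ lie in the closure of $\cR$. On the other hand,
\[
Y(1,1,1)=\begin{bmatrix}2/3&-1/5\\-1/5&2/3\end{bmatrix},\qquad g(1,1,1)=\tfrac1{91}(150,150,390)>\big(\tfrac32,\tfrac32,3\big).
\]
If the midpoint $(\frac32,\frac32,3)$ were in the closure, then $g(1,1,1)$ would be in $\cR$, contrary to Proposition P3.a. Stable states and zero columns can be appended to reach any $n\ge2$ and $m\ge3$.

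\noindent 2) For $0<h<1$ consider
\[
A=\diag\big(3,\,2,\,\sqrt{1+h},\,-\sqrt{1+h}\big),\qquad
B=\begin{bmatrix}1&1&0\\0&0&1\\1&-1&M\\1&1&M^{-1}\end{bmatrix},
\]
and let $d^l=(1,1,M^{4l-4})$ for $l=0,1,2$. Apply Lemma L3 with the vectors $(1,1,0)$, $(1,-1,0)$ and $(0,0,1)$. The third row has limiting direction $(0,0,1)$ exactly when $l\ge1$, and the fourth exactly when $l=2$. Hence $g(d^l)\to Q_l$ as $M\to\infty$, where, with $Q_*=(4,4,3)$,
\[
Q_0=Q_*+h\,(5,5,0),\qquad Q_1=Q_*+h\,\big(\tfrac92,\tfrac92,4\big),\qquad Q_2=Q_*+h\,(0,0,8+4h).
\]
The map $H(Q,Q')=\Phi^{-1}\big(\frac34\Phi(Q)+\frac14\Phi(Q')\big)$ is $C^1$ near $(Q_*,Q_*)$, where it agrees to first order with $\frac34Q+\frac14Q'$. For small $h$ we therefore have
\[
H(Q_0,Q_2)=Q_*+h\,\big(\tfrac{15}4,\tfrac{15}4,2\big)+o(h)<Q_1 .
\]
Fix such an $h$. For large $M$ there are $\gamma,\gamma'\in\cR$, close to $g(d^0)$ and $g(d^2)$, with $H(\gamma,\gamma')<g(d^1)$. Convexity of $\Phi(\cR)$ would give $H(\gamma,\gamma')\in\cR$ and hence $g(d^1)\in\cR$, contrary to Proposition P3.a. \eop

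\stm{Theorem (Four Channels)} Let $\Omega=\bigcup_{j=0}^J\{x>x_j,\ y>y_j\}$, with all $x_j,y_j>0$, and let $0<\varepsilon<1$. There exist $\kappa>0$ and a reduced plant, with four channels and at most $2J+2$ states, such that the section $\Sigma=\{(x,y):\kappa\,(x,x,y,y)\in\cR\}$ satisfies
\[
(1+\varepsilon)\,\Omega\ \subseteq\ \Sigma\ \subseteq\ (1-\varepsilon)\,\Omega .
\]
\pf After deleting redundant quadrants, $x_0<\dots<x_J$ and $y_0>\dots>y_J$. By moving the corners slightly and decreasing $\varepsilon$, we may assume that $x_0\ne y_J$ and that the $2J$ ratios $x_j/x_{j-1}$ and $y_{j-1}/y_j$ are distinct. Put
\[
w_1=(1,1,0,0),\quad w_2=(0,0,1,1),\quad w_3=(1,-1,0,0),\quad w_4=(0,0,1,-1).
\]
Take $A$ diagonal and positive, with the following states, where $j=1,\dots,J$:
\[
\begin{array}{c|cccc}
\mbox{squared pole}&2\kappa x_0&2\kappa y_J&x_j/x_{j-1}&y_{j-1}/y_j\\ \hline
\mbox{row of }B&w_1&w_2&w_1+M^{4j-3}w_4&w_3+M^{4j-1}w_2
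\end{array}
\]
For large $\kappa$ the poles are distinct and exceed one.

Let $d^l=(M^{4l},M^{4l},1,1)$ for $l=0,\dots,2J$. The rows of $BD^{1/2}$ of the third type have limiting direction $w_1$ if $j\le\lceil l/2\rceil$, and $w_4$ otherwise. Those of the fourth type have limiting direction $w_2$ if $j>\lfloor l/2\rfloor$, and $w_3$ otherwise. The products in Lemma L3 telescope to $\pi_1=2\kappa x_{\lceil l/2\rceil}$ and $\pi_2=2\kappa y_{\lfloor l/2\rfloor}$, while $\pi_3$ and $\pi_4$ do not depend on $\kappa$. Choosing first $\kappa$ and then $M$ large, we obtain for all $l$
\begin{equation}\label{corner}
(1-\varepsilon)z^l<g(d^l)/\kappa<(1+\varepsilon)z^l,\qquad z^l=\big(x_{\lceil l/2\rceil},x_{\lceil l/2\rceil},y_{\lfloor l/2\rfloor},y_{\lfloor l/2\rfloor}\big).
\end{equation}
The even values of $l$ give $(1+\varepsilon)\Omega\subseteq\Sigma$.

For the other inclusion, let $(1-\varepsilon)(x,y)\in\Sigma$. Applying (\ref{block}) to each of the first two states gives $g_1+g_2\ge2\kappa x_0-1$ and $g_3+g_4\ge2\kappa y_J-1$ for all $d$. Provided that $2\kappa\varepsilon\min(x_0,y_J)\ge1$, it follows that $x>x_0$ and $y>y_J$. Let $j$ be the largest index with $x>x_j$. If $j=J$, then $(x,y)\in\Omega$. If $j<J$ and $y\le y_j$, then (\ref{corner}) would give $g(d^{2j+1})\in\cR$, contrary to Proposition P3.a. So $y>y_j$, and again $(x,y)\in\Omega$. \eop

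\medskip
The last result concerns the least budget
\[
\beta=\inf_{\gamma\in\cR}\sum_i\gamma_i=\inf_{d>0}\sum_ig_i(d).
\]
The best allocation with equal odds is always within a factor $m$ of it. Consider a Boolean formula built from variables by AND and OR gates, and let $\tau\ge1$ be the least number of true variables in a satisfying assignment. We use the following theorem \cite{DS} (see also \cite{ABMP}): for every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate $\tau$ within a factor $2^{(\log s)^{1-\varepsilon}}$ on formulas of size $s$.

\stm{Theorem (Budget)} For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate $\beta$ within a factor $2^{(\log m)^{1-\varepsilon}}$, even for reduced plants with integer entries written in binary.
\pf Regard the formula as a directed acyclic graph with one node for each variable and each gate, and with output node $o$. Let $s\ge3$ be the number of nodes and wires plus two, and put $R=s^{8s}$. Take one channel for each node and an extra channel $0$. On these channels consider the following switches:
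\begin{itemize}
\item $(s^2,x,\{0\})$ for each variable $x$;
\item $(s^3,u,\cV)$ for each OR gate $u$, where $\cV$ is the set of its inputs;
\item $(s^3,u,\{v\})$ for each AND gate $u$ and each of its inputs $v$;
\item $(s^3,0,\{o\})$, with the column of channel $0$ multiplied by $\sqrt R$. For this switch, Lemma L5 applies with $Rd_0$ in place of $d_0$.
\end{itemize}
There are at most $s$ switches. Combine them by Lemma L4, with $p<2s$. The resulting plant has integer entries, $n\le2s$ and $m\le2s^2$, and it is computed in polynomial time. We claim that
\begin{equation}\label{sand}
\tfrac12\,\tau s^8\ \le\ \beta\ \le\ 2\,\tau s^8 .
\end{equation}

For the upper bound, take a satisfying assignment with $\tau$ true variables. Set $\hat d_u=R$ at the true nodes, and $\hat d_u=1$ at the false nodes and at channel $0$. Let $d_{uj}=\hat d_u/p$. The hypothesis of Lemma L5.b holds for every switch except those of the true variables, to which we apply Lemma L5.a. By Lemma L4.b,
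\[
\beta\le\tau s^8+3s^7\le2\tau s^8 .
\]

For the lower bound, take any $d>0$, normalized by $\hat d_0=1$. If a switch with $a=s^3$ satisfies the hypothesis of Lemma L5.c at $\hat d$, then Lemma L4.a gives $\sum_{u,j}g_{uj}(d)\ge s^{12}/2\ge\tau s^8/2$. Otherwise
\[
\hat d_u<s^7\max_v\hat d_v\ \ \mbox{(OR gates)},\qquad\hat d_u<s^6\min_v\hat d_v\ \ \mbox{(AND gates)},\qquad R<s^6\hat d_o,
\]
where $v$ runs over the inputs of $u$. In this case declare a variable $x$ true if $\hat d_x\ge s^4$.

All inputs of a false OR gate are false, and some input of a false AND gate is false. By induction, a false node at height $h$ above the variables has $\hat d_u<s^{4+7h}$. If $o$ were false, then $h\le s-1$ would give $R<s^{7s+3}\le s^{8s}$, which is absurd. So the assignment is satisfying and has at least $\tau$ true variables. For each of them, Lemmas L5.c and L4.a give $\sum_jg_{xj}(d)\ge s^8/2$. These sums involve disjoint sets of channels, and (\ref{sand}) follows.

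An approximation of $\beta$ within the stated factor thus gives $\tau$ within a factor $4\cdot2^{(\log(2s^2))^{1-\varepsilon}}$. For large $s$ this is less than $2^{(\log s)^{1-\varepsilon/2}}$, and the theorem of \cite{DS} applies. \eop

\medskip
The erasure statistics entered only through the first two moments, in Proposition P1. All the results therefore hold for state feedback over mutually independent i.i.d.\ fading gains with nonzero mean and finite positive variance, with $\gamma_i$ the squared mean divided by the variance. They do not cover Riccati equations in which the gain depends on the current erasure pattern.

\end{document}
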